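\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}\def\RR{\mathbb R}\def\BB{\mathbb B}
\def\cF{\mathcal F}\def\cV{\mathcal V}\def\cE{\mathcal E}\def\MF{\mathcal M_F}
\def\bc{\mathbf c}\def\bd{\mathbf d}\def\Vmf{V^{\rm mf}}
\def\al{\alpha}\def\be{\beta}\def\ga{\gamma}\def\de{\delta}\def\ep{\epsilon}
\def\si{\sigma}\def\la{\lambda}\def\vt{\vartheta}
\def\<{\langle}\def\>{\rangle}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{\large\bf Large population limits for controlled weighted mean-field systems with leverage}
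\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study the cooperative control of $N$ agents who interact through their wealth-weighted empirical measure and may leverage their wealth on independent fair bets. The other coefficients are bounded and satisfy a Lipschitz condition, and running costs are weighted by wealth. We find a necessary and sufficient condition on the cost of leverage for the values to converge, for all such data, to the value of the weighted mean-field problem. For a fixed cost the condition is at least quadratic growth. For a cap $L_N$ and horizon $T$ it is $\sqrt{2\log N}-L_N\sqrt T\to\infty$. For every other fixed cost we prove convergence, with a rate, to a control problem in which major agents are created out of the continuum by Poisson lotteries. Under a cap with $2\log N/L_N^2\to t_*<T$, the lotteries become available at time $t_*$. We also treat a model of aggregate wealth with the usual unweighted quadratic cost, whose limit is an optimal stopping problem for Brownian motion and its minimum.
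\bigskip

\noindent\textbf{Keywords.} McKean--Vlasov control, weighted particles, mean-field limit, wealth condensation, major and minor agents.\\
\noindent\textbf{AMS subject classifications.} 93E20, 49N80, 60H10, 60K35

\section{Introduction}

Control of McKean--Vlasov dynamics is meant to describe a planner who steers a large but finite population. Lacker \cite{La} justified this for Lipschitz coefficients of linear growth and coercive costs, and Djete, Possama\"i and Tan \cite{DPT} included a common noise. Rates of convergence without convexity were obtained by Cardaliaguet et al.\ \cite{CDJS}, Daudin, Delarue and Jackson \cite{DDJ} and Cecchin et al.\ \cite{CDJM}, among others. In these works every agent has weight $1/N$.

Kurtz and Xiong \cite{KX} studied interacting particles whose weights solve stochastic equations of their own. Tang and Xiong \cite{TX} read the weight as the wealth of an investor and proved a stochastic maximum principle (SMP) for the resulting weighted mean-field system. See \cite{TX2} for jumps, Hambly and Jettkant \cite{HJ} for weights that come from killing, and Bayraktar et al.\ \cite{BCCD} for games whose weights are reshuffled by a common noise. The model of \cite{TX} is motivated by propagation of chaos, but the finite control problem is not considered there. The volatility of wealth is also assumed to be bounded. An investor, however, chooses this volatility through the size of a risky position, and the resulting product of state and control falls outside the growth conditions of \cite{La,DPT}.

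We ask whether the weighted mean-field problem is still the limit of the finite problem when leverage is a control. The system is
\begin{equation}\label{N}
\left\{\begin{aligned}
dX^i_t&=b(X^i_t,\mu^N_t,u^i_t)dt+\si(X^i_t,\mu^N_t,u^i_t)dW^i_t,\\
dA^i_t&=A^i_t\big(\al(X^i_t,\mu^N_t,u^i_t)dt+\be(X^i_t,\mu^N_t,u^i_t)dW^i_t+\ga^i_tdB^i_t\big),\\
\mu^N_t&=\frac1N\sum_{i=1}^NA^i_t\de_{X^i_t},\qquad A^i_0=1,\qquad t\in[0,T].
\end{aligned}\right.
\end{equation}
The $X^i_0\in\RR^d$ are independent with law $\mu_0$, and the Brownian motions $W^i$ (vector) and $B^i$ (scalar) are independent. A planner who observes everything chooses the controls $u^i$ and the leverages $\ga^i$ to minimize
\begin{equation}\label{JN}
\EE\Big[\frac1N\sum_{i=1}^N\int_0^TA^i_t\big(f(X^i_t,\mu^N_t,u^i_t)+\ell_N(|\ga^i_t|^2)\big)dt+\Phi(\mu^N_T)\Big].
\end{equation}
These are the dynamics of \cite{TX} with one more Brownian coordinate, in which the bound on the volatility of wealth is dropped. In the mean-field problem the bets average out, and $\ga=0$ is optimal.

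The finite problem can behave very differently. Suppose that $b,\si,\al,\be,f$ are bounded and that the data are Lipschitz in the sense of Hypothesis \ref{hyp}. No convexity or ellipticity is assumed. Theorem \ref{T1} gives the exact condition on $(\ell_N)$ under which the mean-field limit is valid for all such data. If leverage has a fixed cost that grows more slowly than $\ga^2$, Theorem \ref{T2} identifies the true limit and gives a rate. In that limit the planner can turn wealth of the continuum into agents of macroscopic size. These are major agents as in \cite{Hu,CZ}, except that their number and sizes result from the control. Theorem \ref{T3} describes the crossover under a cap on leverage.

For uncontrolled independent weights, the scale $\sqrt{2\log N}$ is that of the random energy model \cite{De,BBM}; see also \cite{CD} on importance sampling. Condensation in uncontrolled wealth models is discussed in \cite{BM,Me}. Our difficulty is that the controls couple all agents and no moment of the weights beyond the first is bounded uniformly. The total wealth may have fluctuations of order one, so there is no law of large numbers to start from. We use instead a thinning lemma: any population, under any control, can be replaced at a small cost by a bounded number of its members on average, selected in advance so as to include all who will become rich. The change of measure behind it is related to size-biasing \cite{LPP} and to Poisson representations of branching processes \cite{EO,KR}. Our stability estimate follows \cite{TX} in comparing logarithms of weights.

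Section 2 contains the formulation and the main theorems, and Section 3 the applications. The stability and thinning estimates are proved in Section 4. Sections 5 and 6 complete the proofs.

\section{Limit theorems}

Let $\MF$ be the space of finite measures on $\RR^d$ and let $|\mu|=\<\mu,1\>$. Let $\BB_1$ be the set of $1$-Lipschitz functions bounded by $1$, and $\rho(\mu,\nu)=\sup_{h\in\BB_1}|\<\mu-\nu,h\>|$. We fix $\BB\subset\BB_1$ with $1\in\BB$ and put
\[
\|\eta\|=\sup_{h\in\BB}|\<\eta,h\>|,\qquad D(\mu,\nu)=\frac{\|\mu-\nu\|}{1+|\mu|+|\nu|}.
\]
The letter $K$ denotes constants that depend only on $T$ and on the data in the following hypothesis.

\begin{hypothesis}\label{hyp}
The control set $U$ is compact, and $\mu_0$ is a probability measure with a finite second moment. Furthermore:
\begin{enumerate}[(1)]
\item $|\Phi(\mu)-\Phi(\nu)|\le K\|\mu-\nu\|$, and each $\phi=b,\si,\al,\be,f$ is bounded and continuous, with
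\[|\phi(x,\mu,u)-\phi(y,\nu,u)|\le K\big(|x-y|+D(\mu,\nu)\big).\]
\item There is $\vt\in(0,\frac12]$ such that, for all points $x_i$, weights $w_i\ge0$ and independent symmetric signs $\varsigma_i$,
\[\EE\Big\|\sum\varsigma_iw_i\de_{x_i}\Big\|^2\le K\Big(\sum w_i^2\Big)^{2\vt}\Big(\sum w_i\Big)^{2-4\vt}.\]
\end{enumerate}
\end{hypothesis}

\begin{remark}\label{R1}
Condition (2) holds with $\vt=1/2$ if $\BB$ is finite, or if $\BB=\{1\}\cup\{(\varphi,e):|e|\le1\}$ for a $1$-Lipschitz map $\varphi$ into the unit ball of a Hilbert space. It holds with $\vt=1/\max(d,3)$ if $\BB$ consists of the periodic functions in $\BB_1$, which gives the metric $\rho$ on the torus. Indeed, approximation on dyadic cubes bounds the $L^2$ norm in question by $K(2^{-n}\sum w_i+\sum_{j\le n}2^{j(d/2-1)}(\sum w_i^2)^{1/2})$ for every $n\ge0$. The denominator in $D$ matters only at large masses, which the mean-field system does not reach.
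\end{remark}

The leverage cost $\ell_N:[0,\infty)\to[0,\infty]$ is any Borel function with $\ell_N(0)=0$. Its largest convex minorant $\hat\ell_N$ is nondecreasing. An admissible control consists of a filtered probability space carrying the Brownian motions, and progressively measurable processes $u^i$ in $U$ and $\ga^i$ in $\RR$. Each $\ga^i$ is bounded, by a constant that may depend on the control. Let $V_N$ be the infimum of \eqref{JN}.

The mean-field problem is given by one copy $(X,A)$ of \eqref{N} with $\mu^N_t$ replaced by $\mu_t=\EE[A_t\de_{X_t}]$. Existence and uniqueness follow from the proof of \cite[Theorem 2.1]{TX}, which uses only boundedness of the weight coefficients and Lipschitz continuity for $\rho$. If we change the probability by the stochastic exponential of $\int\ga dB$, and divide $A$ by it, we obtain a control with $\ga=0$ and the same weighted measure and $f$-cost. We therefore take $\ga=0$ and set
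\[
\Vmf=\inf_u\Big\{\EE\int_0^TA_tf(X_t,\mu_t,u_t)dt+\Phi(\mu_T)\Big\}.
\]

\begin{theorem}\label{T1}
{\rm(Criterion for the mean-field limit)} Fix $T$ and $(\ell_N)$. Then $V_N\to\Vmf$ for all data satisfying Hypothesis \ref{hyp} if and only if
\begin{equation}\label{crit}
\lim_{N\to\infty}\hat\ell_N\Big(\frac{2\log N-C\sqrt{\log N}}{T}\Big)=\infty\qquad\mbox{for every }C>0.
\end{equation}
In this case, independent copies of an optimal mean-field control are asymptotically optimal.
\end{theorem}

For $\ell_N=\ell$, condition \eqref{crit} means $\liminf_{r\to\infty}\ell(r)/r>0$. For $\ell_N(r)=\kappa_Nr$ it means $\kappa_N\log N\to\infty$. A \emph{cap} $L_N$ is the cost which is $0$ on $[0,L_N^2]$ and $\infty$ elsewhere. For a cap, \eqref{crit} means $\sqrt{2\log N}-L_N\sqrt T\to\infty$.

To describe the other limits we allow agents of any size. A \emph{configuration} $\bc$ is a finite family of pairs $(x_i,a_i)$ of a position and a wealth $a_i\ge0$. Agents of zero wealth are ignored. Put $\mu_\bc=\sum a_i\de_{x_i}$ and $|\bc|=\sum a_i$. The system started from $\bc$ at time $t$ is
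\begin{equation}\label{sys}
\left\{\begin{aligned}
dX^i_s&=b\,ds+\si\,dW^i_s,\quad dR^i_s=R^i_s(\al\,ds+\be\,dW^i_s),\quad dG^i_s=G^i_s\ga^i_sdB^i_s,\\
\mu_s&=\textstyle\sum_iG^i_sR^i_s\de_{X^i_s},\qquad (X^i_t,R^i_t,G^i_t)=(x_i,1,a_i),
\end{aligned}\right.
\end{equation}
with coefficients evaluated at $(X^i_s,\mu_s,u^i_s)$. Write $\bc_s=((X^i_s,G^i_sR^i_s))_i$ and
\[
F_s=\sum_iG^i_sR^i_sf(X^i_s,\mu_s,u^i_s),\qquad J=\EE\Big[\int_t^TF_sds+\Phi(\mu_T)\Big],\qquad v(t,\bc)=\inf J .
\]
Thus $v$ does not charge for leverage. System \eqref{N} is the case $a_i=1/N$, $A^i=NG^iR^i$.

For $\eta\in\MF$ and $a>0$, the \emph{lottery} $\Pi^a_\eta$ is a Poisson point process of intensity $\eta/a$ whose points have wealth $a$. Its mean weighted measure is $\eta$.

A \emph{mixed system} started from $(t,\nu,\bc)$ lives on a product $\Omega^0\times\Omega^1$ of filtered spaces. The agents of $\bc$ are major. They follow \eqref{sys}, with noises and admissible controls defined on $\Omega^0$. A representative minor agent $(X,A)$ follows \eqref{N} with $\ga=0$, $A_t=|\nu|$ and $X_t\sim\nu/|\nu|$; it is absent if $\nu=0$. Its noise and initial position are defined on $\Omega^1$, and its control on the product. All coefficients are evaluated at $\nu_s+\mu_{\bc_s}$, where $\nu_s=\EE^1[A_s\de_{X_s}]$. The cost rate $F_s$ has the additional term $\EE^1[A_sf]$.

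\begin{definition}
A measurable function $w(t,\nu,\bc)$, of linear growth in $|\nu|+|\bc|$, is a \emph{subsolution} if $w(T,\nu,\bc)=\Phi(\nu+\mu_\bc)$ and
\begin{align}
w(t,\nu,\bc)&\le\EE\Big[\int_t^sF_rdr+w(s,\nu_s,\bc_s)\Big]&&\mbox{for all mixed systems, }t\le s\le T,\label{B}\\
w(t,\nu,\bc)&\le\EE\,w(t,\nu-\eta,\bc\cup\Pi^a_\eta)&&\mbox{for all }t<T,\ 0\le\eta\le\nu,\ a>0.\label{L}
\end{align}
\end{definition}

These are the dynamic programming inequalities of a planner who controls minor and major agents, and who may stake any part $\eta$ of the minor wealth in a lottery.

\begin{theorem}\label{T2}
{\rm(Lottery limit)} Suppose that Hypothesis \ref{hyp} holds.
\begin{enumerate}[(1)]
\item There is a largest subsolution $\cV$. It is weakly continuous in $\nu$, and for $t<T$, $0<\ep\le1$,
\begin{equation}\label{approx}
0\le\EE\,v(t,\Pi^\ep_\nu\cup\bc)-\cV(t,\nu,\bc)\le K(1+|\nu|+|\bc|)^2\ep^\vt.
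\end{equation}
\item Write $\cV(t,\nu)=\cV(t,\nu,\emptyset)$. If $N\ge2$ and $\liminf_{r\to\infty}\ell_N(r)/r=0$, then
\[
-K\sqrt{\frac{\log N}N}\le V_N-\cV(0,\mu_0)\le K\Big(N^{-\vt}+\sqrt{\frac{\log N}N}\Big).
\]
\end{enumerate}
\end{theorem}

The two theorems together determine $\lim V_N$ for every cost $\ell$ that does not depend on $N$. The limit is $\Vmf$ if $\liminf\ell(r)/r>0$, and it is $\cV(0,\mu_0)$ otherwise. To interpolate between them, define
\[
V^s=\inf_u\Big\{\EE\int_0^sA_rf(X_r,\mu_r,u_r)dr+\cV(s,\mu_s)\Big\},
\]
with the infimum over mean-field controls. Then $V^0=\cV(0,\mu_0)$ and $V^T=\Vmf$.

\begin{theorem}\label{T3}
{\rm(Crossover)} Suppose that Hypothesis \ref{hyp} holds and that $\ell_N$ is a cap $L_N$ with $2\log N/L_N^2\to t_*\in[0,T)$. Then $V_N\to V^{t_*}$.
\end{theorem}

\begin{remark}
Take zero coefficients, $f=0$ and $\Phi(\mu)=\|\mu-\mu_0\|$. Jensen's inequality gives $V_N=\EE\|\mu^N_0-\mu_0\|$, and the limit is $0$. This is at least of order $N^{-1/2}$ if some $h\in\BB$ has positive variance. It is at least of order $N^{-1/d}$ on the torus with uniform $\mu_0$. So in Remark \ref{R1} the exponents $1/2$, and $1/d$ for $d\ge3$, give the best possible powers of $N$.
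\end{remark}

\begin{remark}
We do not identify the limit for the remaining $N$-dependent costs that violate \eqref{crit}, such as $\ell_N(r)=r/\log N$. Costs not weighted by wealth are treated only in the model of Proposition \ref{P2}.
\end{remark}

\section{Applications to wealth management}

We begin with two groups of investors. Let $d=1$, $b=\si=\al=\be=f=0$ and $\mu_0=\frac12(\de_0+\de_1)$. Let $m_j=\<\mu,(1-|\cdot-j|)^+\>$, $j=0,1$, be the wealth of group $j$. We penalize joint shortfall by
\[
\Phi(\mu)=(1-m_0^2)^+(1-m_1^2)^+ .
\]
Clearly $\Vmf=9/16$. In the finite system $m_0,m_1$ are orthogonal martingales. By Tanaka's formula, $(1-m_0)^+(1-m_1)^+$ is a submartingale, and it is at most $\Phi$. Its initial mean is $\frac14-\frac1{4N}$. When $\ell_N=0$ this bound is approached if each group uses a large constant leverage until its total wealth reaches $1$. Hence $\cV(t,\mu_0)=1/4$ for all $t<T$.

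With the leverage cost $|\ga|^p$, the limit of $V_N$ is therefore $9/16$ for $p\ge2$ and $1/4$ for $0<p<2$. Under the cap $L\sqrt{\log N}$ it is $9/16$ if $L^2T<2$ and $1/4$ if $L^2T>2$. A bet between the two groups would give $0$. So the true limit is not obtained by convexifying the cost. Here it is the separately convex envelope, as in \cite{AH}.

Next we give a necessary condition for a mean-field optimum to survive when leverage is cheap. Suppose that $\Phi_\mu(\mu;\cdot)\in C_b(\RR^d)$ and $\Phi(\mu+\la\eta)=\Phi(\mu)+\la\<\eta,\Phi_\mu(\mu;\cdot)\>+o(\la)$ as $\la\downarrow0$, whenever $\mu+\eta\in\MF$.

\begin{proposition}
Under Hypothesis \ref{hyp}, suppose that $\cV(0,\mu_0)=\Vmf$, and let $\mu_T$ come from an optimal mean-field control. Then
\[
\Phi(\mu_T+a\de_x)-\Phi(\mu_T)\ge a\,\Phi_\mu(\mu_T;x)\qquad\mbox{for all }a>0,\ x\in\operatorname{supp}\mu_T .
\]
\end{proposition}
\noindent Proof: Zero leverage gives $v(t,\bc)\le\Phi(\mu_\bc)+K|\bc|\sqrt{T-t}$. By \eqref{approx},
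\[\cV(t,\nu,\bc)\le\Phi(\nu+\mu_\bc)+K(|\nu|+|\bc|)\sqrt{T-t}.\]
Let $h:\RR^d\to[0,1]$ be continuous and $\la\in(0,1)$. Apply \eqref{B} on $[0,t]$ with the optimal control, then \eqref{L} with $\eta=\la h\mu_t$, and let $t\uparrow T$. With $\Pi=\Pi^a_{\la h\mu_T}$ we get
\begin{align*}
0&\le\EE\,\Phi\big((1-\la h)\mu_T+\mu_\Pi\big)-\Phi(\mu_T)\\
&=\frac\la a\int\big(\Phi(\mu_T+a\de_x)-\Phi(\mu_T)-a\Phi_\mu(\mu_T;x)\big)h(x)\mu_T(dx)+o(\la).
\end{align*}
The claim follows because $h$ is arbitrary. \qed
\medskip

The variable $-\Phi_\mu(\mu_T;X_T)$ is the counterpart of the terminal adjoint value $p_T$ in \cite{TX}. The proposition is thus a condition of Weierstrass type on the adjoint of the weight. It involves $\Phi$ at measures far from $\mu_T$, which the SMP does not see.

Finally, we show that the usual quadratic control cost does not protect the mean-field limit. Let $dA^i=A^i\ga^idB^i$, $A^i_0=1$ and $\bar A=\frac1N\sum A^i$. For $\kappa>0$ and a Lipschitz function $\psi$, put
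\[
V_N^{\rm q}=\inf_\ga\EE\Big[\frac\kappa{2N}\sum_{i=1}^N\int_0^T|\ga^i_t|^2dt+\psi(\bar A_T)\Big],\qquad
V^{\rm q}=\inf_\tau\EE\Big[\psi(Y_\tau)-\kappa\log\min_{s\le\tau}Y_s\Big].
\]
Here $Y$ is a Brownian motion from $1$ in an arbitrary filtration, and $\tau$ is a bounded stopping time up to which $Y$ stays above some positive constant. Stopping problems of this kind are studied in \cite{Pe}.

\begin{proposition}\label{P2}
There is $K=K(\kappa,\psi)$ such that $V^{\rm q}-KN^{-1/2}\le V^{\rm q}_N\le V^{\rm q}$ for all $N$.
\end{proposition}
\noindent Proof: Put $\Gamma=\frac1{2N}\sum\int_0^T|\ga^i|^2dt$ and $S=\frac1N\sum\int\ga^idB^i$. It suffices to consider controls no worse than $\ga=0$, and for these $\EE\Gamma\le K$. Since $\<S\>_T=2\Gamma/N$, Doob's inequality gives $\EE\sup|S|\le KN^{-1/2}$. By concavity,
\[
\log\bar A_t\ge\frac1N\sum\log A^i_t\ge-\Gamma-\sup|S|.
\]
Write $\bar A$ as a time-changed Brownian motion and truncate the stopping time $\<\bar A\>_T$. This gives the lower bound.

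Conversely, fix $\tau$ and $q\in(0,1)$. In round $j=0,1,\dots$ every agent starts with wealth $q^j$. The agents take turns, and agent $i$ follows $dA^i=NdY$ until $A^i$ reaches $q^{j+1}$. Everything stops at $\tau$. Then $\bar A=Y$, and $A^i\ge q\min Y$ throughout. In particular the leverages are bounded. The $A^i$ are orthogonal because only one moves at a time. After a linear change of time and an extension of the space, this is an admissible control. For it,
\[\EE\Gamma=-\EE\frac1N\sum\log A^i_T\le-\EE\log\min_{s\le\tau}Y_s-\log q.\]
Let $q\uparrow1$. \qed
\medskip

For $\psi(y)=-\la\min((y-1)^+,1)$ the mean-field value is $0$. The exit times from $(1-\de,2)$, with $\de$ small, show that $V^{\rm q}<0$ whenever $\la>\kappa$.

\section{The proof of the stability and thinning estimates}

Hypothesis \ref{hyp} is in force from now on. Let $\eta=\sum w_i\de_{x_i}$, where the pairs $(w_i,x_i)$ are conditionally independent given a $\si$-field $\mathcal G$. Symmetrization, condition (2) and H\"older's inequality give
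\begin{equation}\label{samp}
\EE\big\|\eta-\EE[\eta|\mathcal G]\big\|^2\le K\Big(\EE\sum w_i^2\Big)^{2\vt}\big(\EE|\eta|^2\big)^{1-2\vt}.
\end{equation}

Consider a solution of \eqref{sys}, whose initial configuration may be $\cF_t$-measurable. We compare it with processes $\tilde X^i$, $\tilde R^i>0$ and cost rates $\tilde f^i$ on the same space, where
\[
d\tilde X^i=\tilde b^ids+\tilde\si^idW^i,\qquad d\tilde R^i=\tilde R^i(\tilde\al^ids+\tilde\be^idW^i).
\]
Using the same $G^i$, put $\tilde\mu=\sum G^i\tilde R^i\de_{\tilde X^i}$, $\tilde F=\sum G^i\tilde R^i\tilde f^i$ and
\[
Z^i=\big(X^i-\tilde X^i,\log(R^i/\tilde R^i)\big),\qquad M=|\mu|+|\tilde\mu|,\qquad\Delta=\sum G^i(R^i+\tilde R^i)|Z^i|^2 .
\]

\begin{lemma}\label{stab}
Suppose that $|\tilde\phi^i_s-\phi(\tilde X^i_s,\tilde\mu_s,u^i_s)|\le\de_s\le K$ for all $i$ and $\phi=b,\si,\al,\be,f$. Let $\cE=\EE\Delta_t+\EE\int_t^T|\tilde\mu_s|\de_s^2ds$. Then
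\[
\sup_s\EE\Big[\sqrt{M_s\Delta_s}+\rho(\mu_s,\tilde\mu_s)\Big]+\EE\int_t^T|F_s-\tilde F_s|ds\le K\sqrt{\cE\,\EE M_t}.
\]
The constant depends neither on the number of agents nor on the leverages.
\end{lemma}
\noindent Proof: Since $|r-r'|\le(r+r')|\log(r/r')|$,
\begin{equation}\label{rho}
\rho(\mu,\tilde\mu)\le\sqrt2\sum G^i(R^i+\tilde R^i)|Z^i|\le\sqrt{2M\Delta}.
\end{equation}
Hence $MD(\mu,\tilde\mu)^2\le2\Delta$. Also $|\mu|-|\tilde\mu|\le M/2+\Delta$, so $M\le4|\tilde\mu|+2\Delta$.

The drift and diffusion coefficients of $Z^i$ are bounded by $K(|Z^i|+D(\mu,\tilde\mu)+\de)$. The martingale $G^i$ is orthogonal to $W^i$, so $\ga^i$ does not enter the drift of $\Delta$. By It\^o's formula this drift is at most
\[
K\big(\Delta+MD(\mu,\tilde\mu)^2+M\de^2\big)\le K\big(\Delta+|\tilde\mu|\de^2\big).
\]
Localization, Fatou's lemma and Gronwall's inequality give $\EE\Delta_s\le K\cE$. In the same way $\EE M_s\le K\EE M_t$. Finally $|F-\tilde F|\le K(\sqrt{M\Delta}+|\tilde\mu|\de)$, and we conclude by the Cauchy--Schwarz inequality. \qed
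\medskip

We say that $(\tilde X,\tilde R)$ is \emph{driven by} an adapted process $\nu_s\in\MF$ if it has the same initial values as $(X,R)$ and $\tilde\phi^i_s=\phi(\tilde X^i_s,\nu_s,u^i_s)$ for all $\phi$. We may then take $\de=KD(\tilde\mu,\nu)$, so that
\begin{equation}\label{driven}
\cE\le K\EE\int_t^T\min\big(\|\tilde\mu_s-\nu_s\|^2,\|\tilde\mu_s-\nu_s\|\big)ds .
\end{equation}
In particular, let $(X',R',G')$ be a second solution, with cost $J'$ and the same $u$, $W$ and initial positions. If it is adapted to the filtration of the first, we can take $(\tilde X,\tilde R)=(X',R')$ and obtain
\begin{equation}\label{rew}
|J-J'|\le K\big(e+\sqrt{e\,\EE|\mu_t|}\big),\qquad e=\sup_s\EE\sum R'^i_s|G^i_s-G'^i_s| .
\end{equation}

Let $v_L$ be the value with $|\ga^i|\le L$, so that $v_L\downarrow v$. By \eqref{rho}, the equations for $(X^i,\log G^iR^i)_i$ then have bounded Lipschitz coefficients. This is a standard finite-dimensional problem, and the dynamic programming principle holds (see \cite{ET}):
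\begin{equation}\label{dpp}
v_L(t,\bc)=\inf\EE\Big[\int_t^sF_rdr+v_L(s,\bc_s)\Big].
\end{equation}
The conditional cost after time $s$ of any such control is at least $v_L(s,\bc_s)$, and the value for a random initial configuration is the mean of $v_L$. These facts pass to $v$ by monotone convergence.

\begin{lemma}\label{prop}
The following estimates hold. In {\rm(2)}, the configurations have equally many agents, all of positive wealth. In {\rm(4)}, $\la\bc$ is $\bc$ with all wealths multiplied by $\la>0$.
\begin{enumerate}[(1)]
\item $|v(t,\bc)-\Phi(0)|\le K|\bc|$.
\item $|v(t,\bc)-v(t,\tilde\bc)|^2\le K(|\bc|+|\tilde\bc|)\sum(a_i+\tilde a_i)\big(|x_i-\tilde x_i|^2+|\log(a_i/\tilde a_i)|^2\big)$.
\item $|v(t,\bc\cup\bd)-v(t,\bc)|^2\le K|\bd|(|\bc|+|\bd|)$.
\item $|v(t,\la\bc)-v(t,\bc)|\le K|\la-1||\bc|$.
\item $|v(t,\bc)-v(t',\bc)|\le K|\bc|(t'-t)/(T-t)$ for $t\le t'<T$.
\item For $t<T$, $v$ is convex in each $a_i$ separately, and $v(t,\bc\cup\bd)\le v(t,\bc)+K|\bd|$.
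\end{enumerate}
Estimates {\rm(1)--(4)} hold for the cost of each fixed control, and hence also for $v_L$.
\end{lemma}
\noindent Proof: (1) follows from $\EE|\mu_s|\le K|\bc|$. For (2), use Lemma \ref{stab} with $\de=0$ and $\tilde R^i_t=\tilde a_i/a_i$. For (3), use \eqref{rew} with $G^i=0$ on $\bd$. Estimate (4) follows from (2) if $\la\in[\frac12,2]$, and from (1) otherwise.

For (5), let $\la=(T-t')/(T-t)$. The linear change of time from $[t',T]$ to $[t,T]$ is a bijection of admissible controls. It multiplies $b,\al,f$ by $\la$ and $\si,\be$ by $\sqrt\la$. Apply Lemma \ref{stab} with $\de=K(1-\la)$.

For (6), let $0<a^-<a_i<a^+$. On $[t,t+h]$ let agent $i$ use leverage $1/h$ until $G^i$ leaves $(a^-,a^+)$, and let the others use none. As $h\to0$, $\bc_{t+h}$ converges in law to $\bc$ with $a_i$ replaced by a variable in $\{a^-,a^+\}$ of mean $a_i$. The total wealth is bounded in $L^2$. So \eqref{dpp}, (2) and (5) give convexity on $(0,\infty)$, and (3) extends it to $0$. By (1), this convex function has all slopes at most $K$. \qed
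\medskip

Suppose that all wealths $a_i$ in $\bd$ are at most $\ep$. The \emph{thinning} $\bd^\ep$ keeps the agents independently, with probabilities $a_i/\ep$, and gives each survivor wealth $\ep$. By separate convexity, thinning cannot lower the mean value. The next lemma shows that it raises it very little, whatever the leverages are.

\begin{lemma}\label{thin}
Let $\ep\le1$, and take an admissible control for $\bd\cup\bc$ with cost $J$. The initial positions may be random. For $i\in\bd$ let $\tau_i=\inf\{s\ge t:G^i_s=\ep\}$. On an extension of the space there are independent Bernoulli$(a_i/\ep)$ variables $\xi_i$, independent of $\cF_t$, with the following property. Given $\xi$, the same control, with the leverage of each $i\in\bd$ switched off until $\tau_i$, is admissible for the configuration $\bd^\ep\cup\bc$ selected by $\xi$. Its mean cost $\hat J$ satisfies $|\hat J-J|\le K(1+|\bd|+|\bc|)^2\ep^\vt$. Consequently, for $t<T$,
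\begin{equation}\label{thinv}
0\le\EE\,v(t,\bd^\ep\cup\bc)-v(t,\bd\cup\bc)\le K(1+|\bd|+|\bc|)^2\ep^\vt .
\end{equation}
\end{lemma}
\noindent Proof: Put $p^i_s=G^i_{s\wedge\tau_i}/\ep\in[0,1]$. Given $\cF_T$, let the $\xi_i$ be independent Bernoulli$(p^i_T)$. The $p^i$ are bounded, continuous, pairwise orthogonal martingales. Hence, for every vector $e$ of zeros and ones,
\[
\Lambda^e_s=\prod_{i\in\bd}(p^i_s)^{e_i}(1-p^i_s)^{1-e_i}
\]
is a martingale, and $\PP(\xi=e|\cF_s)=\Lambda^e_s$. So \emph{at every time $s$, the $\xi_i$ are conditionally independent Bernoulli$(p^i_s)$ given $\cF_s$}. At $s=t$ this gives the stated law of $\xi$.

The density process of $\PP(\cdot\,|\xi=e)$ is a multiple of $\Lambda^e$, which is a sum of integrals against $1_{\{s\le\tau_i\}}dB^i_s$, $i\in\bd$. It is therefore orthogonal to all $W^j$, to $B^j$ for $j\in\bc$, and to $\int1_{\{s>\tau_i\}}dB^i_s$ for $i\in\bd$. By Girsanov's theorem these remain martingales in the filtration $\cF_s\vee\si(\xi)$, with the same brackets. We complete the last ones with fresh Brownian increments before $\tau_i$. By L\'evy's theorem we obtain independent Brownian motions.

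On $\{\tau_i\le T\}$ we have $p^i_T=1$ and thus $\xi_i=1$. The factors of the new control are therefore
\[
\hat G^i_s=\ep\xi_i+G^i_s-G^i_{s\wedge\tau_i}=G^i_s+\ep(\xi_i-p^i_s)\quad(i\in\bd),\qquad\hat G^j=G^j\quad(j\in\bc).
\]
Apply Lemma \ref{stab} to the new solution, with the original $(X,R)$ as comparison processes. They are driven by the original $\mu$, and
\[
\tilde\mu_s-\mu_s=\eta_s-\EE[\eta_s|\cF_s],\qquad\eta_s=\sum_{i\in\bd}\ep\xi_iR^i_s\de_{X^i_s}.
\]
Since $W^i$ is a Brownian motion given $\xi$, we have $\EE[(R^i_s)^2|\xi]\le K$. Thus $\EE\sum(\ep\xi_iR^i_s)^2\le K\ep|\bd|$ and $\EE|\eta_s|^2\le K(1+|\bd|)^2$. By \eqref{samp},
\[\EE\|\tilde\mu_s-\mu_s\|^2\le K(1+|\bd|)^2\ep^{2\vt}.\]
This bounds $\cE$ through \eqref{driven}, and it bounds $\EE|\Phi(\tilde\mu_T)-\Phi(\mu_T)|$. Moreover $\tilde F_s$ has the same mean as the original cost rate, because $\EE[\hat G^i_s|\cF_s]=G^i_s$. The estimate for $\hat J-J$ follows. Taking the infimum over controls gives \eqref{thinv}. \qed

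\section{The proof of the lottery limit}

\begin{lemma}\label{free}
If $\liminf_{r\to\infty}\ell_N(r)/r=0$, then $V_N$ is the same as for $\ell_N=0$.
\end{lemma}
\noindent Proof: Fix a control with $|\ga^i|\le L$. By \eqref{rew} and approximation in $L^2$, we may assume that each $\ga^i$ equals an $\cF_{t_k}$-measurable variable $\ga^i_k$ on $[t_k,t_{k+1})$, for a uniform grid of arbitrarily small mesh $h$. Take $r>L^2$. For $s\in[t_k,t_{k+1})$ put
\[
\theta_i(s)=\min\big(t_k+(s-t_k)r/|\ga^i_k|^2,\ t_{k+1}\big),
\]
and put $\theta_i(s)=s$ if $\ga^i_k=0$. Enlarge $\cF_s$ by the path of each $B^i$ up to time $\theta_i(s)\ge s$. The increments of $W$ after $s$ and of $B^i$ after $\theta_i(s)$ are independent of the enlarged $\si$-field. So $W$ is still a Brownian motion, and the $G^i_{\theta_i(s)}$ are martingales, orthogonal to each other and to $W$.

On an extension of the space, these martingales and $u$ form an admissible control. Its squared leverage is $0$ or $r$, and it vanishes outside the intervals $[t_k,t_k+hL^2/r]$. Its leverage cost is therefore at most $KL^2\ell_N(r)/r$. The old solution is adapted to the new filtration, and in \eqref{rew} we have $e\to0$ as $h\to0$, uniformly in $r$. Choose $h$ and $\ell_N(r)/r$ small. \qed
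\medskip

\noindent{\em Proof of Theorem \ref{T2}}: {\em Step 1: construction.} For $t<T$ let $v^\ep(t,\nu,\bc)=\EE\,v(t,\Pi^\ep_\nu\cup\bc)$. If $\ep'<\ep$, the thinning of $\Pi^{\ep'}_\nu$ to level $\ep$ has the law of $\Pi^\ep_\nu$. By \eqref{thinv},
\[0\le v^\ep-v^{\ep'}\le K(1+|\nu|+|\bc|)^2\ep^\vt.\]
So $v^\ep$ decreases to a limit $\cV$ that satisfies \eqref{approx}. Put $\cV(T,\nu,\bc)=\Phi(\nu+\mu_\bc)$. Up to the factor $e^{-|\nu|/\ep}$, $v^\ep$ is a series of integrals of bounded continuous functions against $\nu^{\otimes k}$, and the series converges locally uniformly. Hence $v^\ep$ and $\cV$ are weakly continuous in $\nu$. Estimates (1) and (5) of Lemma \ref{prop} pass to $\cV$.

Let $H=H(\bd)=\sum_{i\in\bd}a_i^2$. We claim that
\begin{equation}\label{H}
|v(t,\bd\cup\bc)-\cV(t,\mu_\bd,\bc)|\le K(1+|\bd|+|\bc|)^2H(\bd)^{\vt/4}.
\end{equation}
This is clear if $t=T$ or $H>1$. Otherwise take $\ep=H^{1/4}\ge\max a_i$. A Bernoulli and a Poisson variable of mean $p$ can be coupled to differ with probability at most $p^2$. So $\bd^\ep$ and $\Pi^\ep_{\mu_\bd}$ can be coupled to differ with probability at most $H/\ep^2=H^{1/2}$. Now \eqref{H} follows from \eqref{thinv}, \eqref{approx} and the Cauchy--Schwarz inequality.

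{\em Step 2: $\cV$ is a subsolution.} Write $\Pi^\ep_\nu$ as the union of independent lotteries $\Pi^\ep_{\nu-\eta}$ and $\Pi^\ep_\eta$, and thin the second one to level $a>\ep$. Separate convexity gives $v^\ep(t,\nu,\bc)\le\EE\,v^\ep(t,\nu-\eta,\bc\cup\Pi^a_\eta)$. Letting $\ep\to0$ gives \eqref{L}.

Now take a mixed system. On $\Omega^0\times(\Omega^1)^n$ consider its major agents and $n$ conditionally independent copies of its minor agent, and put $\bd^n_r=((X^i_r,A^i_r/n))_{i\le n}$. Solve \eqref{sys} from $\bd^n_t\cup\bc$ with the controls of these agents. The agents themselves are comparison processes, driven by $\nu_r+\mu_{\bc_r}$. By \eqref{samp} and \eqref{driven}, $\cE\to0$ as $n\to\infty$. Hence \eqref{dpp}, Lemma \ref{stab} and Lemma \ref{prop}(2) yield
\[
\EE\,v(t,\bd^n_t\cup\bc)\le\EE\Big[\int_t^sF_rdr+v(s,\bd^n_s\cup\bc_s)\Big]+o(1),
\]
where $F$ is the cost rate of the mixed system. For $r=t,s$ we have $\EE H(\bd^n_r)\to0$, and $\mu_{\bd^n_r}\to\nu_r$ weakly almost surely. All moments of the total wealth are bounded in $n$. So \eqref{H} and the continuity of $\cV$ give \eqref{B}.

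{\em Step 3: maximality.} Let $w$ be a subsolution. Inequality \eqref{B} with $\nu=0$ and $s=T$ gives $w(t,0,\bc)\le v(t,\bc)$. Then \eqref{L} with $\eta=\nu$ and $a=\ep$ gives $w\le v^\ep$. Hence $w\le\cV$.

{\em Step 4: the rate.} Let $g(k,a)$ be the mean of $v(0,\cdot)$ for $k$ agents of wealth $a$ with independent positions of law $\mu_0$. By Lemma \ref{free}, $V_N=g(N,1/N)$. By Lemma \ref{prop},
\[
g(k',a)\le g(k,a)+Ka(k'-k)\quad(k'\ge k),\qquad|g(k,a)-g(k,a')|\le Kk|a-a'|.
\]
We may assume that $N$ is large. Let $\de=\sqrt{\log N/N}$ and $n_\pm=N(1\pm3\de)$, and let $k_\pm$ be Poisson with mean $n_\pm$. Chernoff's bound gives $\PP(k_+<N)+\PP(k_->N)\le KN^{-2}$. Therefore
\begin{align*}
\cV(0,\mu_0)&\le\EE g(k_+,1/n_+)\le\EE g(k_+,1/N)+K\de\le V_N+K\de,\\
V_N&\le\EE g(k_-,1/N)+K\de\le\EE g(k_-,1/n_-)+K\de\le\cV(0,\mu_0)+K(N^{-\vt}+\de),
\end{align*}
where the first and last inequalities are \eqref{approx}. \qed

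\section{The proof of the criterion and the crossover}

For $s\in(0,T]$, define $g^s(k,a)$ like $g(k,a)$, but with leverage forbidden before time $s$. All mean-field marginals $\mu_r$ lie in a compact set $\mathcal K=\{\mu:\<\mu,1+|x|\>\le K\}$.

The first lemma concerns only unleveraged dynamics, so it is of the same kind as the results of \cite{La,DPT}. We give a direct proof, in the spirit of \cite{BDF}, using the following theorem of F\"ollmer; see \cite{Le}. If $W$ is a $\PP$-Brownian motion and $\QQ$ has finite relative entropy with respect to $\PP$, there is an adapted $\theta$ such that $W-\int\theta\,dr$ is a $\QQ$-Brownian motion and $\frac12\EE^\QQ\int|\theta|^2dr$ is at most that entropy.

\begin{lemma}\label{nolev}
$\liminf_{k\to\infty}g^s(k,1/k)\ge V^s$.
\end{lemma}
\noindent Proof: Take any control for this problem, with weighted measure $\mu^k$. All estimates below are uniform in the control. On $[0,s]$ the wealths are $R^i/k$, and all moments of $R^i$ are bounded. By \eqref{H}, the cost is at least $\EE\,\Xi-o(1)$, where
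\[
\Xi=\int_0^sF_rdr+\cV(s,\mu^k_s),\qquad\EE\,\Xi^2\le K .
\]

Fix $\de\in(0,1)$. Each $(R^i)^2$ is at most a constant times the stochastic exponential of $2\int\be\,dW^i$. These martingales are orthogonal, so their average tends to $1$ uniformly in probability. Hence there is $K_0$, independent of $\de$, such that with probability tending to one
\begin{equation}\label{good}
\sup_{r\le s}\frac1k\sum(R^i_r)^2\le K_0,\qquad\mathcal W_2(\mu^k_0,\mu_0)\le\de,
\end{equation}
where $\mathcal W_2$ is the quadratic Wasserstein distance. Also $\EE\rho(\mu^k_r,\mu^k_{r'})^4\le K|r-r'|^2$ and $\EE\<\mu^k_r,1+|x|\>\le K$ on $[0,s]$. So the $\mu^k$ are tight in $C([0,s];\MF)$. Cover a suitable compact set by finitely many disjoint sets of diameter at most $\de$, and discard the unlikely ones. For large $k$ we obtain disjoint events $\Omega_j$ of total probability at least $1-\de$, each of probability at least some $p_\de>0$ independent of $k$. On each of them \eqref{good} holds and $\mu^k$ lies in a set of diameter at most $\de$.

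Let $\QQ=\PP(\cdot\,|\Omega_j)$. Then $\hat W^i=W^i-\int\theta^idr$ are $\QQ$-Brownian motions, with $\sum_i\EE^\QQ\int|\theta^i|^2dr\le2\log(1/p_\de)$. Adjoin to $\cF_0$ an independent uniform index $I$. By \eqref{good} and convexity of $\mathcal W_2^2$, a further independent randomization gives $X_0\sim\mu_0$ with $\EE^\QQ|X_0-X^I_0|^2\le\de^2$. Solve the mean-field equation under $\QQ$ from $X_0$, with noise $\hat W^I$ and control $u^I$. Call the solution $(X,A)$ and its weighted measure $\mu$. Put
\[
z(r)=\EE^\QQ\big[|X_r-X^I_r|^2+|\log(A_r/R^I_r)|^2\big].
\]
The measure $\EE^\QQ[R^I_r\de_{X^I_r}]=\EE^\QQ\mu^k_r$ is $\QQ$-almost surely within $\de$ of $\mu^k_r$. Since $\EE^\QQ(R^I_r)^2\le K_0$, the computation in \eqref{rho} gives $\rho(\mu_r,\mu^k_r)\le K\sqrt{z(r)}+\de$. Consequently
\[
z(r)\le K\int_0^rz(r')dr'+K\de^2+\frac Kk\log\frac1{p_\de},
\]
and $z\le K\de^2$ for large $k$. It follows that $\EE^\QQ\Xi\ge V^s-K\de-\omega(K\de)$, where
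\[\omega(r)=\sup\{|\cV(s,\mu)-\cV(s,\nu)|:\mu\in\mathcal K,\ \rho(\mu,\nu)\le r\}\]
tends to $0$ with $r$. Summing over $j$ gives $\EE\,\Xi\ge V^s-K\sqrt\de-\omega(K\de)$. Let $\de\to0$. \qed
\medskip

For a control of the $N$-agent system, define a probability on pairs $(\omega,I)$ by $\bar\PP(d\omega,I=i)=G^i_T\,\PP(d\omega)$. Under $\bar\PP$, $W^I$ is a Brownian motion, and by Girsanov's theorem
\begin{equation}\label{bias}
\log(NG^I_r)=\tfrac12\Gamma_r+S_r,\qquad\Gamma_r=\int_0^r|\ga^I_{r'}|^2dr',
\end{equation}
where $S$ is a continuous martingale with bracket $\Gamma$. If $\tau_i$ is the time at which $G^i$ reaches a level $\ep\ge1/N$, optional stopping gives
\begin{equation}\label{count}
\ep\sum_i\PP(\tau_i\le s)=\bar\PP(\tau_I\le s).
\end{equation}

\begin{lemma}\label{lower}
If \eqref{crit} holds with $s\in(0,T]$ in place of $T$, then $\liminf V_N\ge V^s$.
\end{lemma}
\noindent Proof: Take $1/N$-optimal controls. Since $V_N\le K$ and $J\ge-K$, their leverage costs satisfy
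\[\bar\EE\int_0^TR^I_r\,\ell_N(|\ga^I_r|^2)dr\le K.\]
The variables $\sup_r|\log R^I_r|$ are tight under $\bar\PP$, and hence so are the integrals $\int_0^s\ell_N(|\ga^I_r|^2)dr$. By Jensen's inequality these integrals are at least $s\hat\ell_N(\Gamma_s/s)$. Put $q_N=2\log N-C\sqrt{\log N}$. The assumption then gives $\bar\PP(\Gamma_s>q_N)\to0$.

Fix $\ep=1/n$. On $\{\tau_I\le s,\ \Gamma_s\le q_N\}$, equation \eqref{bias} gives $\sup_{r\le s}S_r\ge\frac C2\sqrt{\log N}-\log n$. The exponential martingale inequality yields $\limsup\bar\PP(\tau_I\le s)\le e^{-C^2/16}$. Since $C$ is arbitrary, \eqref{count} shows that $\tau=\min_i\tau_i$ satisfies $\PP(\tau\le s)\to0$.

Drop the leverage cost and apply Lemma \ref{thin} to the whole population. The thinned control uses no leverage before $\tau$. Modify it by using none at all on $\{\tau\le s\}$. The two solutions agree up to $\tau$, and they agree for all time on $\{\tau>s\}$. Their total wealth at $\tau\wedge T$ is bounded in $L^2$. Under either control, the conditional cost after $\tau$ has at most linear growth in this wealth. So the modification changes the cost by at most $K\PP(\tau\le s)^{1/2}$.

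The modified control uses no leverage before $s$. Given $\xi$, the survivors have independent positions of law $\mu_0$, and their number $k_N$ is Binomial$(N,n/N)$. Thus
\[
V_N\ge\EE g^s(k_N,1/n)-Kn^{-\vt}-o(1).
\]
By Lemma \ref{prop}(4), $g^s(k,1/n)\ge g^s(k,1/k)-K|k/n-1|$ for $k\ge1$. Since $\EE|k_N/n-1|^2\le1/n$, we get
\[\liminf V_N\ge\inf_{k\ge n/2}g^s(k,1/k)-Kn^{-\vt}.\]
Let $n\to\infty$ and use Lemma \ref{nolev}. \qed
\medskip

\noindent{\em Proof of Theorem \ref{T1}}: Let the agents use independent copies of a mean-field control, with $\ga=0$. The corresponding copies of $(X,A)$ are comparison processes driven by $\mu$. By \eqref{samp}, \eqref{driven} and Lemma \ref{stab}, the cost converges to the mean-field cost. So $\limsup V_N\le\Vmf$. Under \eqref{crit}, Lemma \ref{lower} with $s=T$ gives the reverse inequality.

Suppose that \eqref{crit} fails. Then $\hat\ell_N(q_N/T)<K_1$ along a subsequence, for some constants $C$ and $K_1$. By the definition of the convex minorant, there are deterministic step functions $\ga_N$ with
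\[\int_0^T\ga_N^2\,dt=q_N,\qquad\int_0^T\ell_N(\ga_N^2)dt\le TK_1.\]
Take $b=\si=\al=\be=f=0$ and $\Phi(\mu)=-\la\min((|\mu|-1)^+,1)$, so that $\Vmf=0$. Let each agent use $\ga_N$ until $G^i$ reaches $2$. The leverage cost is at most $TK_1$. By \eqref{bias} and \eqref{count}, with $\zeta$ standard normal,
\[
2N\PP(\tau_1\le T)\ge\PP\big(q_N/2+\sqrt{q_N}\,\zeta\ge\log2N\big)\to\PP(\zeta\ge C/\sqrt8)>0 .
\]
The agents are independent. So for large $N$ in the subsequence, some agent reaches $2$ with probability at least a constant $p>0$. Then $V_N\le TK_1-\la p$, which is less than $-1$ if $\la$ is large. \qed
\medskip

\noindent{\em Proof of Theorem \ref{T3}}: The map $s\mapsto V^s$ is continuous on $[0,T)$. This follows from Lemma \ref{prop}(5), the uniform continuity of $\cV(s,\cdot)$ on $\mathcal K$, and the bound $\rho(\mu_s,\mu_{s'})\le K|s-s'|^{1/2}$ for mean-field flows. Lemma \ref{lower} applies to every $s\in(0,t_*)$, so $\liminf V_N\ge V^{t_*}$ if $t_*>0$. If $t_*=0$, this follows from Theorem \ref{T2}, since removing the cap can only lower the value.

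For the upper bound fix $s\in(t_*,T)$, $\ep\le1$, $L>0$ and a mean-field control with solution $(X,A,\mu)$. On $[0,s]$ let the agents use independent copies of this control, and leverage $L_N$ until $G^i$ reaches $\ep$. We take the $B^i$ independent of these copies. Let $(\tilde X^i,\tilde R^i)$ be the copies of $(X,A)$, and put $\tilde\bc_s=((\tilde X^i_s,G^i_s\tilde R^i_s))_i$. We have $\EE\tilde\mu_r=\mu_r$, and $\EE\sum(G^i_r\tilde R^i_r)^2\le K\ep$ because $G^i\le\ep$. By \eqref{samp} and \eqref{driven} on $[0,s]$, $\cE\le K\ep^{2\vt}$. Once $L_N\ge L$, \eqref{dpp}, Lemma \ref{stab} and Lemma \ref{prop}(2) give
\[
V_N\le\EE\int_0^sA_rf(X_r,\mu_r,u_r)dr+\EE\,v_L(s,\tilde\bc_s)+K\ep^\vt .
\]

Since $s>t_*$, equation \eqref{bias} gives $\bar\PP(\tau_I\le s)\ge\PP(L_N^2s/2+L_N\sqrt s\,\zeta\ge\log N)\to1$. By \eqref{count}, the number of agents with $\tau_i\le s$ is binomial with mean tending to $1/\ep$. The expected total wealth of the other agents is $\bar\PP(\tau_I>s)\,\EE A_s\to0$, so by Lemma \ref{prop}(3) they may be deleted. Thus $\EE\,v_L(s,\tilde\bc_s)\to\EE\,v_L(s,\bd)$, where $\bd$ consists of a Poisson$(1/\ep)$ number of independent copies of $(X_s,\ep A_s)$.

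Let $L\to\infty$ and then $\ep\to0$. We have $\EE H(\bd)\le K\ep$, the moments of $|\bd|$ are bounded, and $\mu_\bd\to\mu_s$ in probability. By \eqref{H}, $\EE\,v(s,\bd)\to\cV(s,\mu_s)$. Hence $\limsup V_N\le V^s$. Letting $s\downarrow t_*$ completes the proof. \qed

\end{document}
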